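\documentclass[]{elsarticle}
\usepackage{amsmath,amssymb,amsfonts}
\numberwithin{equation}{section}
\newtheorem{result}{Result}
\newcommand{\e}{\mathrm e}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\per}{\mathrm{per}}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}
\begin{frontmatter}

\title{Periodic insertion minimizes synaptic variance in an open-loop queuing model of transport on branched axons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Synapses are supplied with proteins by vesicles that leave the soma and arrive after a random delay. We ask which way of inserting the vesicles makes the content of a synapse fluctuate least. The competitors are all stationary protocols that receive no feedback from the axon and have a given rate and a given integer mean load $C$. Particles move independently and resources have exponential lifetimes. For drift-diffusion on a finite tree, with space-dependent coefficients, pausing and loss, we prove that inserting equal loads at equal intervals uniquely minimizes the variance. This holds at every synapse and for all insertion and degradation rates. The main step is to show that the autocorrelation of the synaptic response is a mixture of Gaussians, which links the problem to the universal optimality of the integer lattice. A formula for the minimal Fano factor then shows that, of two equally supplied synapses on one path from the soma, the distal one has the larger minimum. The optimality property characterizes trees: every network with a loop admits coefficients and synaptic positions for which periodic insertion is noisier than Poisson insertion. Finally, for an arbitrary delay distribution, periodic insertion is within a factor $1+C\pi_k/(C+1)$ of the optimum, where $\pi_k$ is the capture probability, and this factor is sharp.
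\end{abstract}

\end{frontmatter}

\section{Introduction}

Many of the proteins that a synapse consumes are made in the soma, packed into vesicles and carried along the axon by molecular motors \cite{Maday14}. The motion of a motor-cargo complex (particle) is intermittent and bidirectional, and over long distances it is commonly described by a drift-diffusion equation \cite{BN13}. Since vesicles arrive one at a time and their contents are then degraded, the number of resources in a synapse fluctuates even when the mean supply is constant.

Bressloff \cite{B21} quantified these fluctuations by treating each synapse on a one-dimensional cable as an infinite server queue, fed by particles that are inserted according to a renewal process. He evaluated the Fano factor (variance over mean) for periodic insertion, and found that noise is reduced by sending smaller loads more often. Later work has considered a single recycled searcher and a target with finitely many servers \cite{GB25}, as well as Poisson insertion, for which the arrivals are Poisson whatever the search process \cite{GLB26a,GLB26b}. In each of these studies the insertion rule is prescribed. Here we optimize over it. \emph{Given the insertion rate and the mean load, which protocol makes a synapse least noisy, and is it the same protocol for all synapses?}

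If transport is instantaneous and loads are single, the Fano factor is the peakedness of teletraffic theory \cite{Eckberg83,vanDoorn86}. For renewal input it has a closed form \cite{Takacs62}, and Jensen's inequality shows that constant intervals are best. Other results on the optimality of regular arrivals also rest on convexity \cite{Humblet82,Hajek85}. With a diffusive delay, however, the relevant kernel is not convex. The conclusion itself can fail as well. If a synapse can be reached by two routes whose transit times differ by one period, then a periodic clock makes successive vesicles arrive together.

We show that the deciding feature is the topology of the axon. Throughout, particles are independent, resources degrade at a constant rate, and protocols are stationary, receive no feedback, and share a rate and an integer mean load $C$. Times and loads may be correlated in any way. For drift-diffusion on a finite tree, periodic insertion of equal loads is the unique minimizer of the variance at every synapse (Result~\ref{opt}). We also determine the minimum and how it varies along the axon (Result~\ref{min}). On any network with a loop, suitable coefficients and synaptic positions make periodic insertion worse than Poisson insertion. Even on a cable, optimality can fail for the pooled content of two synapses and for a third moment (Result~\ref{fail}). For an arbitrary delay distribution, we find the exact worst-case ratio of the periodic variance to the optimal one (Result~\ref{ratio}).

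The proof for trees joins two bodies of earlier work. The first concerns particles on a line with a Gaussian pair interaction, whose energy is minimized by equal spacing. This goes back to Ventevogel and Nijboer \cite{VN79}, and is the one-dimensional case of the universal optimality of Cohn and Kumar \cite{CK07}; see \cite{PS20} for nonperiodic configurations. The second is the spectral theory of hitting times of one-dimensional diffusions \cite{Kent82,Yamazato90}, which places their laws in a class introduced by Bondesson \cite{Bondesson92}. Symmetric laws of this type are Gaussian mixtures, see \cite{Kwasnicki11}. We prove that capture times on a tree with competing sinks have the same structure. We then extend the energy bound to stationary protocols with random loads, with a remainder that yields uniqueness.

The paper is arranged as follows. Section 2 defines the model and writes the Fano factor as a pair energy. Section 3 shows that on a tree the pair interaction is a Gaussian mixture. In section 4 we minimize the Fano factor and analyze the minimum. Section 5 treats loops, other measures of noise and general delays, and section 6 discusses the scope of the results.

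\section{Transport model and insertion protocols}

\subsection{Single particle on a network}

Let $\Gamma$ be a finite connected network of cables of finite length. The soma $o$ is a terminal vertex, and the synapses are distinct nonterminal vertices $x_1,\ldots,x_M$. Vertices of degree two are allowed, so a synapse can lie anywhere along a cable. The densities $p$ and $p_0$ of a moving and a paused particle satisfy
\begin{equation}
\frac{\partial p}{\partial t}=-\frac{\partial J}{\partial x}-(r+\alpha)p+\beta p_0,\qquad
\frac{\partial p_0}{\partial t}=\alpha p-\beta p_0,\qquad
J=vp-D\frac{\partial p}{\partial x}.
\end{equation}
The drift $v(x)$, diffusivity $D(x)>0$, loss rate $r(x)\geq0$ and switching rates $\alpha(x)\geq 0$, $\beta(x)>0$ are continuous on each closed edge. At a nonterminal vertex $p$ is continuous. The net flux into such a vertex is $\kappa_kp(x_k,t)$, $\kappa_k>0$, if it is the synapse $x_k$, and is zero otherwise. The particle starts in the moving state at the soma, which is reflecting. Every other terminal is either reflecting or absorbing. The model of \cite{B21} is a single cable with constant $v$ and $D$, $r=\alpha=0$, and an absorbing end.

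In Laplace space, with the coordinate at $o$ pointing into the axon,
\begin{equation}
\label{LT}
\frac{\partial \widetilde J}{\partial x}=-\phi\,\widetilde p,\qquad
\phi(x,s)=s+r(x)+\frac{\alpha(x)s}{s+\beta(x)},\qquad \widetilde J(o,s)=1.
\end{equation}
The flux into the $k$th synapse is $J_k(t)=\kappa_kp(x_k,t)$, and the splitting probability is $\pi_k=\widetilde J_k(0)\in(0,1]$. We write $\T_k$ for the capture time conditioned on capture at $x_k$, which has density $f_k=J_k/\pi_k$.

\subsection{Insertion protocols}

Fix $\Delta>0$ and a positive integer $C$. A \emph{protocol} is a stationary marked point process $\{(t_j,C_j)\}$ on the real line, with insertion times $t_j\leq t_{j+1}$, loads $C_j\in\{1,2,\ldots\}$, rate $1/\Delta$ and mean load $\E_0[C_j]=C$. Here
\[
\E_0[A_j]=\Delta\,\E\sum_{0\leq t_j<1}A_j
\]
denotes the average per particle (Palm expectation) \cite{DVJ}. We assume that the total load inserted in a unit interval has a finite second moment, since otherwise all variances below are infinite. The particles move independently of each other and of the protocol. A captured particle delivers its load, and each delivered resource degrades independently at rate $\gamma$. We denote the stationary number of resources in the $k$th synapse by $N_k$.

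The \emph{periodic} protocol has loads $C$, intervals $\Delta$ and a uniformly distributed phase. The \emph{Poisson} protocol has loads $C$ and Poisson insertion times. The irregularity of a protocol will be measured by
\begin{equation}
\nu=\E_0\left[\left(\frac{C_j}{C}-1\right)^2\right],\qquad
\chi=\E_0\left|\frac{t_{j+1}-t_j}{\Delta}-1\right|.
\end{equation}
Only the periodic protocol has $\nu=\chi=0$.

\subsection{The Fano factor as a pair energy}

The calculation in this subsection is valid for any law of the delay $\T_k$. Let $g_k$ be the density of the sum of $\T_k$ and an independent exponential time of rate $\gamma$. Its autocorrelation is the probability density
\begin{equation}
\label{w}
w_k(t)=\int g_k(u)g_k(u+t)\,du=\frac{\gamma}{2}\,\E\,\e^{-\gamma|t+\T_k-\T_k'|}\leq\frac{\gamma}{2},
\end{equation}
where $\T_k'$ is an independent copy of $\T_k$.

Consider a particle inserted a time $t$ ago. A given one of its resources is present in the $k$th synapse with probability $\pi_kg_k(t)/\gamma$. Two given resources are both present with probability $\pi_k\E[\e^{-2\gamma(t-\T_k)};\T_k\leq t]$, whose integral over $t$ is $\pi_k/2\gamma$. Distinct particles are independent given the protocol. Campbell's formula therefore gives $\langle N_k\rangle=C\pi_k/\gamma\Delta$ and
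\[
\langle N_k(N_k-1)\rangle=\frac{\pi_k}{2\gamma\Delta}\E_0[C_j(C_j-1)]+\frac{C^2\pi_k^2}{\gamma^2\Delta}\int w_k\,d\rho ,
\]
where the pair measure $\rho$ of the protocol is defined by
\begin{equation}
\label{rho}
\int\varphi\,d\rho=\frac{1}{C^2}\,\E_0\sum_{i:\,i\neq j}C_iC_j\,\varphi(t_i-t_j).
\end{equation}
Hence the Fano factor $\Sigma_k=\mathrm{Var}[N_k]/\langle N_k\rangle$ is
\begin{equation}
\label{fano}
\Sigma_k=\frac{C+1}{2}+\frac{C\nu}{2}+\frac{C\pi_k}{\gamma}\left[\int w_k\,d\rho-\frac1\Delta\right].
\end{equation}
All protocols have the same mean, so minimizing the variance is the same as minimizing $\Sigma_k$. The Poisson protocol has $d\rho=dt/\Delta$ and $\Sigma_k=(C+1)/2$. For the periodic protocol,
\begin{equation}
\label{per}
\Sigma_k^{\per}=\frac{C+1}{2}+\frac{C\pi_k}{\gamma}\Bigg[\sum_{n\neq0}w_k(n\Delta)-\frac1\Delta\Bigg].
\end{equation}

Summing only the conditional variances of the individual particles gives
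\begin{equation}
\label{cond}
\frac{\E\,\mathrm{Var}[N_k\mid\text{protocol}]}{\langle N_k\rangle}
=\Sigma_k^0+\nu\left[\frac C2-\frac{C\pi_k}{\gamma}w_k(0)\right],
\end{equation}
where
\begin{equation}
\Sigma_k^0=\frac{C+1}{2}-\frac{C\pi_k}{\gamma}w_k(0).
\end{equation}
The bracket in (\ref{cond}) is nonnegative by (\ref{w}), so $\Sigma_k\geq\Sigma_k^0$ for every protocol.

The quantity $\Sigma_k^0$ is the Fano factor obtained in \cite{B21}, and it does not depend on $\Delta$. When the phase of a periodic protocol is fixed, the moments of $N_k$ are periodic in time, and $\Sigma_k^0$ describes the average over one period of the instantaneous variance. The quantity $\Sigma_k^{\per}$ also includes the oscillation of the mean. This has to be counted when protocols are compared, because (\ref{cond}) is the same for all protocols with constant loads.

\section{Reduction to a Gaussian mixture}

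In this section $\Gamma$ is a tree, with edges oriented away from the soma. Recall that $\Phi$ is a \emph{complete Bernstein function} if it is analytic on $\Omega=\mathbb C\setminus(-\infty,0]$, is nonnegative on $(0,\infty)$, and has $\im\Phi(s)\geq0$ for $\im s>0$. By \cite[Theorem 6.2]{SSV}, this is equivalent to
\begin{equation}
\label{CBF}
\Phi(s)=a_0+a_1s+\int_{(0,\infty)}\frac{s}{s+\lambda}\,\sigma(d\lambda),
\end{equation}
where $a_0,a_1\geq0$ and $\sigma$ is a nonnegative measure with $\int(1+\lambda)^{-1}\sigma(d\lambda)<\infty$.

\subsection{Factorization of the target flux}

Set $U(x)=\int_o^xv(y)/D(y)\,dy$, and let $s\in\Omega$. Consider any solution of the transformed problem, leaving aside for the moment the condition at the soma. On each edge,
\[
\frac{\partial}{\partial x}\left(\e^{-U}\widetilde J\,\overline{\widetilde p}\right)
=-\e^{-U}\left(\phi|\widetilde p|^2+\frac{|\widetilde J|^2}{D}\right).
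\]
Let $\Gamma_y$ be the part of the tree downstream of a point $y$ on an edge. Integrating over $\Gamma_y$ and using the vertex conditions yields
\begin{equation}
\label{energy}
\left(\e^{-U}\widetilde J\,\overline{\widetilde p}\right)(y)
=\int_{\Gamma_y}\e^{-U}\left(\phi|\widetilde p|^2+\frac{|\widetilde J|^2}{D}\right)dx
+\sum_{x_l\in\Gamma_y}\kappa_l\left(\e^{-U}|\widetilde p|^2\right)(x_l).
\end{equation}
Now $\im\phi$ has the sign of $\im s$, and $\phi>0$ for $s>0$. Thus, if the left-hand side vanishes, then $\widetilde p=\widetilde J=0$ on $\Gamma_y$.

This has two consequences. First, taking $y=o$ shows that the problem with $\widetilde J(o,s)=0$ has only the zero solution. The vertex conditions form a square linear system for the two integration constants on each edge, with coefficients analytic in $s$. Hence (\ref{LT}) has a unique solution, which is analytic on $\Omega$.

Second, this solution has $\widetilde p(y,s)\neq0$ unless $y$ is a distal terminal. For if $\widetilde p(y,s)=0$, then $\widetilde p$ and $\widetilde J$ vanish on every branch downstream of $y$. Both then vanish at $y$ on the upstream side, and so on the whole of that edge. Repeating the argument up to the soma contradicts $\widetilde J(o,s)=1$.

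Away from the distal terminals we can therefore define the admittance
\begin{equation}
Y(y,s)=\frac{\widetilde J(y,s)}{\widetilde p(y,s)}.
\end{equation}
Dividing (\ref{energy}) by $|\widetilde p(y,s)|^2$ shows that $Y>0$ for $s>0$ and $\im Y>0$ for $\im s>0$. Thus $Y(y,\cdot)$ is a complete Bernstein function. Since $\widetilde p(o,s)=1/Y(o,s)$ and $\partial_x\widetilde p=(v-Y)\widetilde p/D$, integration along the unique path from $o$ to $x_k$ gives
\begin{equation}
\label{fact}
\widetilde J_k(s)=\frac{\kappa_k\e^{U(x_k)}}{Y(o,s)}\,\e^{-W_k(s)},\qquad
W_k(s)=\int_o^{x_k}\frac{Y(y,s)}{D(y)}\,dy .
\end{equation}
The function $W_k$ is again a complete Bernstein function, so $W_k(0+)$ is finite. The bound $\widetilde J_k(s)\leq1$ for $s>0$ then forces $Y(o,0+)>0$. It follows that $\widetilde f_k=\e^{-\Phi_k}$, where
\begin{equation}
\label{Phi}
\Phi_k(s)=\log\frac{Y(o,s)}{Y(o,0+)}+W_k(s)-W_k(0+).
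\end{equation}
The principal logarithm in (\ref{Phi}) is analytic on $\Omega$. It is nonnegative for $s>0$ because $Y(o,\cdot)$ is increasing, and its imaginary part is $\arg Y(o,s)>0$ for $\im s>0$. Hence $\Phi_k$ is a complete Bernstein function with $\Phi_k(0+)=0$.

Suppose next that $x_l$ is downstream of $x_k$, meaning that $l\neq k$ and the path from $o$ to $x_l$ passes through $x_k$. Up to a constant, $\Phi_l-\Phi_k$ is the integral of $Y/D$ from $x_k$ to $x_l$. It is therefore a nonconstant complete Bernstein function that vanishes at zero. We claim that its measure $\sigma$ is nonzero. On each edge between the two synapses,
\[
\frac{Y^2}{D}=\frac{\partial Y}{\partial x}+\phi+\frac{vY}{D},
\]
and (\ref{CBF}) gives $0<Y(y,s)\leq sY(y,1)$ for $s\geq1$. Integrating shows that $\int Y^2/D\,dy=O(s)$ as $s\to\infty$. By the Cauchy--Schwarz inequality, $\Phi_l-\Phi_k=O(\sqrt s)$. Thus $a_1=0$, and the claim follows.

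\subsection{The pair interaction}

If $\Phi$ has the form (\ref{CBF}) with $a_0=0$, then for real $\omega$,
\begin{align}
2\re\Phi(i\omega)&=2\int\frac{\omega^2}{\omega^2+\lambda^2}\,\sigma(d\lambda)\nonumber\\
&=\int_0^\infty\left(1-\e^{-\omega^2z}\right)\left[2\int\lambda^2\e^{-\lambda^2z}\sigma(d\lambda)\right]dz .
\end{align}
As a function of $\omega^2$, this is the Laplace exponent of a nonnegative infinitely divisible random variable, which is identically zero only if $\sigma=0$. Applying this to $\Phi_k$, we obtain a random variable $V_k\geq0$, not depending on $\gamma$, such that
\[
|\widetilde f_k(i\omega)|^2=\E\,\e^{-\omega^2V_k}.
\]
Applying it to $\Phi_l-\Phi_k$ shows that, for $x_l$ downstream of $x_k$,
\begin{equation}
\label{Vkl}
V_l\overset{d}{=}V_k+V_{kl},
\end{equation}
where $V_{kl}\geq0$ is independent of $V_k$ and $\P[V_{kl}>0]>0$.

By (\ref{w}), the characteristic function of $w_k$ is $\gamma^2|\widetilde f_k(i\omega)|^2/(\gamma^2+\omega^2)$. This equals $\E\,\e^{-\omega^2(V_k+X_0/\gamma^2)}$, where $X_0$ is an independent unit exponential variable. Inverting the transform gives
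\begin{equation}
\label{mix}
w_k(t)=\E\left[\frac{1}{R_k}\e^{-\pi t^2/R_k^2}\right],\qquad
R_k=\sqrt{4\pi\left(V_k+X_0/\gamma^2\right)}.
\end{equation}
Both sides are continuous, since $\E X_0^{-1/2}<\infty$, so the identity holds for every $t$. Thus all the effects of branching, inhomogeneity, pausing and competition between synapses enter $w_k$ through the law of one random width $R_k$.

\section{Minimization of the Fano factor}

\subsection{An auxiliary function}

We use the linear programming method of \cite[section 9]{CK07}, which requires a positive definite minorant of a Gaussian that touches it at the nonzero integers. Its existence is due to Cohn and Kumar. We need an explicit form for the gap between the two functions, so we give a direct construction. It uses a truncated Laplace transform, as in the theory of extremal functions of exponential type \cite{CLV13}.

Write $\widehat F(\xi)=\int F(t)\e^{-2\pi i\xi t}dt$ and $\sinc t=\sin(\pi t)/\pi t$. Let
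\begin{equation}
\label{Z}
Z=\sum_{n\geq1}\frac{X_n+X_n'}{n^2},
\end{equation}
where $X_n,X_n'$ are independent unit exponential variables. The law of $Z$ has support $[0,\infty)$ and a density bounded by one. Euler's product gives $\E\,\e^{Zt^2}=(\sinc t)^{-2}$ for $\re t^2<1$. For $a>0$, set $\theta=\P[Z<a]$ and
\begin{equation}
\label{GHF}
G(t)=\e^{-at^2},\quad H(t)=(\sinc t)^2\,\E\left[\e^{-(a-Z)t^2};Z<a\right],\quad F=G-H .
\end{equation}
Clearly $H\geq0$ on the real line. We will show that
\begin{equation}
\label{aux}
\widehat F\geq0,\qquad \widehat F(0)-F(0)=\sum_{n\neq0}G(n).
\end{equation}

The function $F$ is even and entire. If $\re t^2\geq0$, then $|F(t)|\leq1+|\sinc t|^2$. If $\re t^2\leq0$, then $F(t)=(\sinc t)^2\E[\e^{(Z-a)t^2};Z\geq a]$, so $|F(t)|\leq|\sinc t|^2$. Hence $F$ has exponential type at most $2\pi$. For real $t$ the expectation in (\ref{GHF}) is at most $t^{-2}$, so $F(t)=O(t^{-4})$. It follows that $\widehat F$ is continuously differentiable and, by the Paley--Wiener theorem, vanishes for $|\xi|\geq1$.

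We have $H(0)=\theta$, $H(n)=0$ for integers $n\neq0$, and $H'(n)=0$ for all integers $n$. Since $\widehat H=\widehat G-\widehat F$ is continuous with Gaussian decay, Poisson summation gives
\[
\sum_{m\in\mathbb Z}\widehat H(m-\eta)=\theta,\qquad \sum_{m\in\mathbb Z}(m-\eta)\widehat H(m-\eta)=0 .
\]
At $\eta=0$ the first identity reads $\sum_nG(n)-\widehat F(0)=G(0)-F(0)$, which is the second part of (\ref{aux}). Together the identities give $\sum_m m\widehat H(m-\eta)=\theta\eta$. For $0\leq\eta\leq1$, only $m=1$ contributes to $\sum_m m\widehat F(m-\eta)$, and so
\begin{equation}
\widehat F(1-\eta)=Q(\eta)-\theta\eta,\qquad Q(\eta)=\sum_{m\in\mathbb Z}m\,\widehat G(m-\eta).
\end{equation}
Since $\widehat F'(1)=0$, we have $\theta=Q'(0)$. It remains to check that $Q(\eta)\geq\eta Q'(0)$ for $0<\eta\leq1$.

Suppose first that $a\geq3/2$. With $z_n=2\pi n\eta$, Poisson summation gives
\begin{equation}
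\label{dual}
\frac{Q(\eta)}{\eta}=1+2\sum_{n\geq1}\e^{-an^2}\left[\cos z_n-2an^2\frac{\sin z_n}{z_n}\right].
\end{equation}
Consequently
\[
\frac{Q(\eta)}{\eta}-Q'(0)=2\sum_{n\geq1}\e^{-an^2}\left[2an^2\left(1-\frac{\sin z_n}{z_n}\right)-(1-\cos z_n)\right].
\]
Every term is nonnegative, because $3(1-\sin z/z)\geq1-\cos z$ for $z>0$. Indeed, $z-3\sin z/(2+\cos z)$ vanishes at zero and has derivative $(1-\cos z)^2/(2+\cos z)^2$.

Now suppose that $a<3/2$, and put $b=\pi^2/a>3$. Then $\widehat G(\xi)=\sqrt{\pi/a}\,\e^{-b\xi^2}$ and
\[
Q(\eta)=2\sum_{m\geq1}m\,\widehat G(m)\,\e^{-b\eta^2}\sinh(2bm\eta).
\]
The product formula for $\sinh$ and the inequality $1+\eta^2y\geq(1+y)^{\eta^2}$, $y\geq0$, give
\[
\frac{\sinh(2bm\eta)}{2bm\eta}\geq\frac{\sinh(2b\eta)}{2b\eta}\geq\left(\frac{\sinh2b}{2b}\right)^{\eta^2}\geq\e^{b\eta^2}.
\]
The last step uses $\e^b-\e^{-3b}\geq4b$ for $b\geq3$. Hence $Q(\eta)\geq\eta Q'(0)$ term by term, and (\ref{aux}) is proved.

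Letting $\eta\to0$ in (\ref{dual}), which is valid for all $a>0$, also recovers the known distribution function of $Z$ \cite{BPY01}:
\begin{equation}
\label{cdf}
\P[Z<a]=\sum_{n\in\mathbb Z}(1-2an^2)\e^{-an^2}.
\end{equation}

\subsection{Optimality of periodic insertion}

Choose the unit of time so that $\Delta=1$. Given a protocol, introduce the centered random measure $\mu=\sum_j(C_j/C)\delta_{t_j}-dt$, and let $\Lambda_L(t)=(1-|t|/L)_+$. Since $\widehat F\geq0$,
\begin{align*}
0&\leq\frac1L\,\E\iint_{[0,L)^2}F(t-u)\,\mu(dt)\mu(du)\\
&=(1+\nu)F(0)+\int\Lambda_LF\,d\rho-\int\Lambda_LF\,dt .
\end{align*}
Substitute $F=G-H$ in the integral against $\rho$, move the term containing $H$ to the other side, and let $L\to\infty$. Monotone convergence and (\ref{aux}) give
\begin{equation}
\label{LP}
\int G\,d\rho+\nu G(0)\geq\sum_{n\neq0}G(n)+\nu H(0)+\int H\,d\rho .
\end{equation}

We next bound the last two terms from below. Since $\sinc t\geq1-|t|$ for $|t|\leq1$, we have $H(t)\geq\theta\e^{-a}(1-|t|)_+^2$. Put $d_j=t_{j+1}-t_j$. Keeping only $i=j+1$ in (\ref{rho}) and using $C_iC_j\geq1$, we find
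\[
\int H\,d\rho\geq\frac{\theta\e^{-a}}{C^2}\,\E_0\left[(1-d_j)_+^2\right].
\]
The intervals $[t_j,t_{j+1})$ are disjoint, so $\E_0[d_j]\leq1$. Hence
\[
\chi=2\E_0(1-d_j)_++\E_0[d_j]-1\leq2\E_0(1-d_j)_+ .
\]
By Jensen's inequality, the last two terms of (\ref{LP}) therefore add up to at least $\theta\e^{-a}(\nu+\chi^2/4C^2)$.

Finally, take $a=\pi/R_k^2$, multiply (\ref{LP}) by $1/R_k$, and average using (\ref{mix}):
\[
\int w_k\,d\rho+\nu w_k(0)\geq\sum_{n\neq0}w_k(n)+c\left(\nu+\frac{\chi^2}{4C^2}\right).
\]
Here $c=\E[R_k^{-1}\e^{-\pi/R_k^2};Z<\pi/R_k^2]>0$, with $Z$ independent of $R_k$. Multiply by $C\pi_k/\gamma$ and note that $C\pi_kw_k(0)/\gamma\leq C/2$. Comparing (\ref{fano}) with (\ref{per}) then gives our main conclusion.

\begin{result}
\label{opt}
Let $\Gamma$ be a tree with transport as in section 2.1, and fix $\gamma,\Delta>0$ and the integer $C$. For each synapse there is a constant $c_k>0$ such that every protocol of section 2.2 satisfies
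\begin{equation}
\Sigma_k\geq\Sigma_k^{\per}+c_k(\nu+\chi^2).
\end{equation}
In particular, the periodic protocol is the unique minimizer of $\mathrm{Var}[N_k]$ for every $k$.
\end{result}

The tree entered the argument only through (\ref{mix}). The conclusion therefore also holds for instantaneous transport, which corresponds to $V_k=0$.

\subsection{The minimal Fano factor}

Restoring $\Delta$ and using (\ref{mix}), we have
\[
\frac1\Delta-\sum_{n\neq0}w_k(n\Delta)=\frac1\Delta\,\E\,\Psi\!\left(\frac{\Delta}{R_k}\right),\qquad
\Psi(z)=1-z\sum_{n\neq0}\e^{-\pi n^2z^2}.
\]
Convergence of Riemann sums gives $\Psi(0+)=0$. Equation (\ref{cdf}) gives $\Psi'(z)=\P[B>z]$, where $B=\sqrt{Z/\pi}$. Thus $\Psi(z)=\E\min\{z,B\}$. Taking $B$ independent of $R_k$, we obtain
\begin{equation}
\label{formula}
\Sigma_k^{\per}=\frac{C+1}{2}-C\pi_k\,\E\min\left\{\frac{1}{\gamma R_k},\frac{B}{\gamma\Delta}\right\}.
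\end{equation}
The law of $B$ is universal, and $\E[1/R_k]=w_k(0)$.

The parameter dependence can be read off from this formula. Because $B$ has support $[0,\infty)$, each entry of the minimum is the smaller one with positive probability, and $0<\Psi'<1$. The second entry decreases with $\Delta$. Both entries decrease with $\gamma$, since $\gamma^2R_k^2=4\pi(\gamma^2V_k+X_0)$. The first entry decreases downstream, by (\ref{Vkl}).

Lastly, hold $C/\Delta$ fixed, so that $\langle N_k\rangle$ is fixed and $\Delta=C\pi_k/\gamma\langle N_k\rangle$. Regarded as a function of a real variable $C$, the expression $(C+1)/2-\langle N_k\rangle\E\Psi(\Delta/R_k)$ has derivative
\[
\frac12-\frac{\pi_k}{\gamma}\,\E\left[\frac{\Psi'(\Delta/R_k)}{R_k}\right]>\frac12-\frac{\pi_k}{\gamma}w_k(0)\geq0 .
\]
We collect these conclusions.

\begin{result}
\label{min}
On a tree, the minimal Fano factor is given by (\ref{formula}) and has the following properties.
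\begin{enumerate}
\item[(i)] It increases strictly with $\Delta$, from $\Sigma_k^0$ as $\Delta\to0$ to the Poisson value $(C+1)/2$ as $\Delta\to\infty$.
\item[(ii)] It increases strictly with $\gamma$, and with $C$ at fixed $C/\Delta$.
\item[(iii)] If $x_l$ is downstream of $x_k$ and $\pi_l\leq\pi_k$, then $\Sigma_l^{\per}>\Sigma_k^{\per}$.
\end{enumerate}
\end{result}

Thus the recommendation of \cite{B21} to send small loads often remains valid for the total variance, although the Fano factor now depends on the insertion rate. Property (iii) bears on synaptic democracy, the equal supply of synapses along an axon \cite{BL15}. If the capture rates are tuned so that the means agree, the least attainable variance still increases strictly along every path from the soma.

\section{Limits to the optimality of periodic insertion}

\subsection{Loops, pooled synapses and higher moments}

Our counterexamples come from the limit of weak diffusion. Take $r=\alpha=0$ and $D=\epsilon$, and give each edge $e$ an orientation and a constant drift $v_e>0$. Assume that there is no directed cycle, and that every vertex is a synapse, is an absorbing terminal, or has an outgoing edge. On an edge of length $\ell$ and drift $v$, running from $u$ to $u'$,
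\begin{align*}
\widetilde p&=A_-\e^{\lambda_-x}+A_+\e^{\lambda_+(x-\ell)},\qquad \lambda_\pm=\frac{v\pm\sqrt{v^2+4\epsilon s}}{2\epsilon},\\
\widetilde J&=\epsilon\lambda_+A_-\e^{\lambda_-x}+\epsilon\lambda_-A_+\e^{\lambda_+(x-\ell)}.
\end{align*}
Let $\epsilon\to0$ with $\re s\geq0$ and $\epsilon s\to0$. Then $|\e^{\lambda_-\ell}|\leq1$, $\e^{-\lambda_+\ell}\to0$, $\epsilon\lambda_+\to v$ and $\epsilon\lambda_-\to0$. Write $P_u=\widetilde p(u,s)$. The fluxes at the two ends of the edge are $vP_u$ and $v\e^{\lambda_-\ell}P_u$, up to linear forms in $P_u,P_{u'}$ whose coefficients tend to zero. Up to such terms, the vertex conditions become
\begin{equation}
\label{tri}
\Bigg(\kappa_u+\sum_{e\text{ leaving }u}v_e\Bigg)P_u=\delta_{u,o}+\sum_{e:\,u'\to u}v_e\,\e^{\lambda_{-,e}\ell_e}P_{u'} .
\end{equation}
Here $\kappa_u=0$ away from the synapses, and at an absorbing terminal the equation is replaced by $P_u=0$.

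The system (\ref{tri}) is triangular with a bounded inverse. Its solution therefore differs from the exact one by $o(1)$, uniformly for bounded $s$. For bounded $s$ we also have $\e^{\lambda_-\ell}\to\e^{-s\ell/v}$. By the continuity theorem for Laplace transforms, the capture laws converge to those of a particle that moves at speed $v_e$ on each edge. At a vertex $u$, this particle is captured or takes an outgoing edge $e$ with probabilities proportional to $\kappa_u$ and $v_e$.

Now let $\Gamma$ contain a loop. Take a shortest path from the soma to the loop, ending at $u_0$, and place a synapse $x_1$ inside an edge of the loop. Orient the path towards $u_0$, and orient both arcs of the loop from $u_0$ to $x_1$. On each remaining edge, put a synapse at the midpoint and orient both halves towards it. Choose the drifts so that the transit times of the two arcs differ by $\Delta$.

The limiting law of $\T_1$ then consists of two atoms a distance $\Delta$ apart, with masses $q$ and $1-q$ for some $0<q<1$. By (\ref{w}),
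\[
\lim_{\epsilon\to0}\,[w_1(\Delta)+w_1(-\Delta)]\geq\gamma q(1-q).
\]
If $\gamma\Delta q(1-q)>1$ and $\epsilon$ is small, then (\ref{per}) gives $\Sigma_1^{\per}>(C+1)/2$.

The same argument applies to two synapses on a single cable with $x_2-x_1=v\Delta$. The sum $N_1+N_2$ is the content of a single target with flux $J_1+J_2$, and the limiting delay again has two atoms a distance $\Delta$ apart.

For the last example, take a cable with one synapse and $C=1$. Equation (\ref{tri}) gives $\widetilde f_1(s)=\e^{\lambda_-x_1}+o(1)$. For $s=i\omega/\sqrt\epsilon$ we have $\lambda_-=-s/v-\omega^2/v^3+o(1)$. Hence $(\T_1-x_1/v)/\sqrt\epsilon$ converges in law to the Gaussian density $\varphi(t)\propto\e^{-at^2}$, where $a=v^3/4x_1$ can be made arbitrarily large.

Set $\Delta=\sqrt\epsilon$ and $\gamma=\gamma_0/\sqrt\epsilon$, and measure time in units of $\Delta$. We compare periodic insertion with the insertion of two particles at every second time step, again with a uniform phase. In both cases $\langle N_1(N_1-1)(N_1-2)\rangle=(\pi_1/\gamma_0)^3I(g_1)$, where
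\[
I(g)=\frac12\int_0^2\sum_{i,j,l\text{ distinct}}g(t-t_i)g(t-t_j)g(t-t_l)\,dt .
\]
The functional $I$ is translation invariant. It satisfies $|I(g)-I(\bar g)|\leq3K^2\|g-\bar g\|_1$ whenever $K$ bounds both $\sum_jg(t-t_j)$ and $\sum_j\bar g(t-t_j)$.

As $\epsilon\to0$, the recentered density $g_1$ converges pointwise, and hence in $L^1$, to the convolution of $\varphi$ with the exponential density of rate $\gamma_0$. For this limit we can use the constant $K$ of the exponential density. As $\gamma_0\to\infty$, the convolution converges to $\varphi$ in $L^1$, and we can use the constant $K$ of $\varphi$. It therefore suffices to compare the two values of $I(\varphi)$. Up to a common factor, each is the sum over triples, per unit time, of
\[
\exp\left(-\frac a3\left[(t_i-t_j)^2+(t_j-t_l)^2+(t_i-t_l)^2\right]\right).
\]
The least value of the bracket is $6$ for periodic insertion and $8$ for insertion in pairs. For large $a$ the second sum is therefore the smaller. We have established the following.

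\begin{result}
\label{fail}
\begin{enumerate}
\item[(i)] On every network with a loop, there are synaptic positions and parameters for which some $N_k$ has a larger variance under periodic than under Poisson insertion. Hence trees are exactly the networks on which periodic insertion is optimal at every synapse for all synaptic positions and parameters.
\item[(ii)] On the cable of \cite{B21} with two synapses, there are parameters for which $N_1+N_2$ has a larger variance under periodic than under Poisson insertion.
\item[(iii)] On that cable with one synapse and $C=1$, there are parameters for which periodic insertion does not minimize $\langle N_1(N_1-1)(N_1-2)\rangle$.
\end{enumerate}
\end{result}

\subsection{A sharp bound for arbitrary delays}

Finally, we determine how much periodic insertion can lose when $\T_k$ has an arbitrary law on $[0,\infty)$. Take $\Delta=1$, and let $\Sigma^*$ be the periodic Fano factor for zero delay with the same $C$, $\pi_k$ and $\gamma$. Summing the geometric series in (\ref{per}) gives
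\begin{equation}
\Sigma^*=\frac{C+1-C\pi_k}{2}+h,\qquad
h=\frac{C\pi_k}{2}\left(\coth\frac\gamma2-\frac2\gamma\right)\in\left[0,\frac{C\pi_k}{2}\right].
\end{equation}
The periodic function $\sum_n\e^{-\gamma|n+y|}$ is convex for $0\leq y\leq1$, so it is largest at $y=0$. Setting $y=\T_k-\T_k'$ and using (\ref{w}) and (\ref{per}), we obtain
\[
\Sigma_k^{\per}\leq\Sigma_k^0+h .
\]

Now take any protocol, and displace each $t_j$ by an independent copy of $\T_k$. This produces a stationary process with the same rate and mean load. Under instantaneous transport with capture probability $\pi_k$, it generates the same law of $N_k$. The remark after Result~\ref{opt} therefore gives $\Sigma_k\geq\Sigma^*$. We also know from (\ref{cond}) that $\Sigma_k\geq\Sigma_k^0$. Hence
\[
\frac{\Sigma_k^{\per}}{\Sigma_k}\leq1+\frac{h}{\Sigma^*}\leq1+\frac{C\pi_k}{C+1},
\]
where the last step uses the fact that $h/\Sigma^*$ increases with $h$.

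To see that the constant cannot be improved, let $\T_k$ be uniform on $\{1,\ldots,n\}$. As $\gamma\to\infty$, equations (\ref{w}) and (\ref{per}) give
\[
\Sigma_k^{\per}\to\frac{C+1}{2}+\frac{C\pi_k}{2}\,\P[\T_k\neq\T_k']
=\frac{C+1}{2}+\frac{C\pi_k}{2}\left(1-\frac1n\right).
\]
The Poisson protocol has $\Sigma_k=(C+1)/2$, so the ratio approaches the bound as $n\to\infty$.

\begin{result}
\label{ratio}
Suppose that particles are captured independently with probability $\pi_k$, after independent delays with an arbitrary common law. Then every protocol of section 2.2 satisfies
\begin{equation}
\Sigma_k^{\per}\leq\left(1+\frac{C\pi_k}{C+1}\right)\Sigma_k .
\end{equation}
For given $C$ and $\pi_k$, no smaller constant is valid for all delay laws and degradation rates.
\end{result}

\section{Discussion}

We have treated the insertion rule in a queuing model of axonal transport as a quantity to be optimized. The synapses of an arbor have different delay distributions, so one might expect a schedule that suits one of them to be poor for another. For drift-diffusion on a tree there is no such conflict among stationary protocols without feedback. The same protocol is best for all synapses, and it requires no knowledge of their positions or of the transport coefficients. By (\ref{formula}), it lowers the Fano factor from the Poisson value by at most $C\pi_k/2$. Timing therefore matters most for synapses that capture a substantial fraction of the traffic.

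\subsection*{Velocity jump models}
Result~\ref{opt} concerns the diffusion approximation of motor transport, with pauses retained explicitly. A complex that can persist at either of two anterograde speeds can have a bimodal delay, as on a loop. Result~\ref{ratio} still applies to such models, and exact optimality holds whenever (\ref{mix}) does. It would be useful to know which switching schemes have this property.

\subsection*{Other measures of reliability}
The function $n(n-1)(n-2)$ is convex on the nonnegative integers, so Result~\ref{fail}(iii) shows that the variance cannot be replaced by an arbitrary convex cost. We have not determined which protocol minimizes the probability that a synapse is empty, or the variance of a pool of synapses.

\subsection*{Regulated insertion}
The independence of the protocol from the fate of the particles was used in deriving (\ref{fano}). It excludes retrograde signaling from synapses, as well as a finite pool of recycled motors. Within the tree model, a stationary Fano factor below (\ref{formula}) could arise only if insertion depended on transport or degradation.

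\end{document}
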